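# REGRESSION MONTE CARLO FOR BERMUDAN OPTIONS UNDER ELLIPTICITY ALONE

Claude

*Autonomous unpublished manuscript*

Rates of convergence for regression Monte Carlo are usually derived from smoothness of the continuation values. We ask what remains for uniformly elliptic diffusions in $\mathbb R^d$, with bounded payoffs and knock-out outside a cube, when no modulus of continuity of the coefficients is prescribed. If the coefficients do not depend on time, the look-ahead spline algorithm of Egloff, Kohler and Todorovic, run with $n$ new paths at each date, estimates the continuation values with mean squared error $O(n^{-2/(d+2)})$, whatever the ellipticity constant. For $d\ge3$ we construct driftless diffusions which show that no estimate based on $n$ independent paths, observed at the exercise dates, attains a larger exponent for all ellipticity constants. If the volatility may change once, at an exercise date, no positive exponent survives. For $d\ge3$ and every $\eta>0$ there is then an ellipticity constant for which the estimation error and the loss of the exercise rule are at least of order $n^{-\eta}$ in the worst case. This holds for every algorithm that sees the model only through $n$ simulated paths, even if these are observed continuously and started at adaptively chosen points.

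**1. Introduction.** The price of a Bermudan option with discounted payoffs $f_t$ on a Markov process $X_0,\dots,X_T$ is

$$V_0=\sup_\tau \mathbf E f_\tau(X_\tau),\tag{1.1}$$

where $\tau$ runs over the stopping times with values in $\{0,\dots,T\}$. It is optimal to exercise as soon as the payoff reaches the continuation value $q_t$. Regression Monte Carlo methods estimate $q_t$ backward in time from simulated paths. The algorithms of Longstaff and Schwartz [14] and Tsitsiklis and Van Roy [20] are the two extreme members of the look-ahead family of Egloff [6].

Egloff, Kohler and Todorovic [7] combine this family with splines whose degree and knot distance are selected from the data. They prove consistency for bounded states and payoffs. If the $q_t$ are Hölder smooth of order $p$, they obtain

$$\mathbf E\int|\hat q_{n,t}-q_t|^2\,d\mu_t=O\big((\log n/n)^{2p/(2p+d)}\big),\tag{1.2}$$

where $\mu_t$ is the law of $X_t$. Up to the logarithm, this is Stone's rate [18].

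The models with which [7] illustrates its boundedness assumption have coefficients that are merely Borel functions of time and state. Its smoothness assumption is motivated by sufficiently regular coefficients. In this paper we study the gap between the two. For a uniformly elliptic diffusion, the theorem of Krylov and Safonov [12] gives (1.2) with some $p>0$ depending on the ellipticity constant $\Lambda$. In dimension three and higher this $p$ tends to zero as $\Lambda$ grows; see Safonov [17]. We ask whether the rate of convergence degenerates as well.

The answer depends on whether the coefficients vary with time. For $d\ge3$ and independent paths observed at the exercise dates, the best exponent of $1/n$ that is valid for all $\Lambda$ is

$$\frac2{d+2}\quad\text{for time-homogeneous coefficients},\qquad 0\quad\text{for time-dependent coefficients}.\tag{1.3}$$

The first exponent is that of Lipschitz regression functions. The algorithm of [7], with independent samples at different dates, attains it, although the continuation values satisfy no Lipschitz bound. The second exponent already occurs with a single change of volatility. Thus the consistency theorem of [7] can be upgraded to a universal polynomial rate in the first case, and in the second case no algorithm based on simulated paths admits such an upgrade.

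To our knowledge, neither exponent has been determined before. Later error bounds, such as [3, 5, 11, 22], assume regularity of the regression functions or retain an approximation error. The lower bounds of [9] concern particular polynomial bases, and those of [3] concern general Markov models with prescribed smoothness.

On the analytic side, the closest examples are the point singularities of [17] and the recent example of Le, Sun and Tran [13], which rules out interior $W^{1,1}$ estimates in dimension three. A statistical lower bound needs more than an irregular solution. We need almost $h^{-d}$ balls of radius $h$ on which the solution can be changed independently by almost a constant, and we need to know how much mass the diffusion gives to each ball. We obtain this from a hierarchy of interlaced rods with an explicit invariant measure.

Several ingredients come from elsewhere. Disjoint straight rods are the Mikado building blocks of [4]. That highly conducting fibers carry their own boundary values is known from homogenization [2]. The use of adjoint solutions as weights for nondivergence equations, which underlies our upper bound, is developed in [1, 8].

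Section 2 describes the models and Section 3 the algorithm. The main results are stated in Section 4. Section 5 constructs the diffusions for the lower bounds, and all proofs are given in Section 6.

**2. Optimal stopping for uniformly elliptic diffusions.** We write $M:N=\operatorname{tr}(MN)$ for symmetric matrices, $B(x,r)$ for open balls, $B_r=B(0,r)$, and $\operatorname{osc}_Bg=\sup_Bg-\inf_Bg$.

For $\Lambda\ge1$, let $\mathcal C(\Lambda)$ be the set of pairs of a symmetric matrix field $a$ and a vector field $b$ on $\mathbb R^d$, smooth with bounded derivatives, such that

$$\Lambda^{-1}I\le a\le\Lambda I,\qquad |b|\le\Lambda.$$

Smoothness only ensures that the process is well defined, which can fail for measurable coefficients [16]. No common bound is imposed on the derivatives. Let $\xi_s$ be the diffusion with generator

$$\mathcal G=\tfrac12\,a:D^2+b\cdot\nabla$$

and semigroup $P_s$. It starts at a point $x_0$ of the cube $Q=[-A,A]^d$, where $A\ge2$, and $\nu_s$ denotes the law of $\xi_s$.

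We localize by a knock-out at the exercise dates. Put $X_t=\xi_t$ if $\xi_0,\xi_1,\dots,\xi_t\in Q$, and $X_t=\partial:=(2A,\dots,2A)$ otherwise. Then $X$ is a Markov process in $2Q$, and $\mu_t\le\nu_t$ on $Q$. The payoffs are Borel functions with values in $[0,1]$ and $f_t(\partial)=0$. The continuation values vanish at $\partial$, and on $Q$ they satisfy

$$q_T=0,\qquad q_t=P_1\big(1_Q\max(f_{t+1},q_{t+1})\big).\tag{2.1}$$

We write $\|\cdot\|_t$ for the norm of $L_2(\mu_t)$.

In the *two-regime model* with coefficient $a$, we have $T=2$, and $\xi$ has generator $\frac12\Delta$ during $[0,1)$ and $\frac12a:D^2$ during $[1,2]$. It has the same $q_1$ as the time-homogeneous model $(a,0)$, but a different $\mu_1$.

**3. The look-ahead algorithm.** We use the algorithm of [7], except that each date receives its own sample of $n\ge3$ independent paths. Put $\hat q_{n,T}=0$, and suppose that the estimates for the dates after $t$ have been computed.

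For a look-ahead $w\in\{0,\dots,T-t-1\}$, the response $Y^w$ of a path is $f_s(X_s)$ at the first $s\in\{t+1,\dots,t+w+1\}$ with $f_s(X_s)\ge\hat q_{n,s}(X_s)$. If there is no such $s$, it is $\hat q_{n,t+w+1}(X_{t+w+1})$. Let $q_t^w$ be the regression function of $Y^w$ on $X_t$, with the later estimates held fixed. Proposition 6.4 of [6], in the form (3.7) of [7], states that

$$\|q^w_t-q_t\|_t\le\sum_{s=t+1}^{t+w+1}\|\hat q_{n,s}-q_s\|_s.\tag{3.1}$$

Let $\mathcal H_{l,\alpha}$ be the span of the tensor product B-splines of degree $l$ and knot distance $\alpha$ whose supports meet $2Q$. The admissible parameters are $0\le l\le\lceil\log n\rceil$ and $\alpha=2^j$ with $|j|\le\lceil\log n\rceil$.

Split the sample into three parts of size at least $\lfloor n/3\rfloor$. On the first part, regress $Y^w$ on each $\mathcal H_{l,\alpha}$ by least squares, using the solution of minimal coefficient norm, and truncate the result to $[-1,1]$. Let $\hat q^w_{n,t}$ be the candidate with the smallest empirical squared error on the second part. The third part selects a look-ahead $\hat w_t$, and $\hat q_{n,t}=\hat q^{\hat w_t}_{n,t}$. Our upper bound holds for any rule for $\hat w_t$.

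**4. Main theoretical results.** The first result requires no smoothness of the payoffs and no bounds on derivatives of the coefficients.

THEOREM 4.1. *There is a constant $C=C(d,\Lambda,A,T)$ such that, for every time-homogeneous model $(a,b)\in\mathcal C(\Lambda)$ and all payoffs as in Section 2, the estimates of Section 3 satisfy*

$$\mathbf E\|\hat q_{n,t}-q_t\|_t^2\le C\,n^{-2/(d+2)}\qquad(0\le t<T).$$

*For $d=1$ and $d=2$ the exponent $2/(d+2)$ may be replaced by $4/5$ and $3/5$, respectively.*

For the lower bounds we take

$$T=2,\qquad x_0=e_1,\qquad f_0=0,\qquad f_2(x)=\frac12+\frac{x_1^2-x_2^2}{2A^2}\quad(x\in Q).\tag{4.1}$$

A *procedure* returns an estimate $\hat q$ of $q_1$ and a set $\hat E$ on which the option is exercised at date 1. Its losses are

$$L_1=\|\hat q-q_1\|_1^2,\qquad L_2=\int_{\hat E\,\triangle\,\{f_1\ge q_1\}}|f_1-q_1|\,d\mu_1.$$

The first is the squared $L_2(\mu_1)$ error. The second is the difference between $V_0$ and the value of the exercise rule. A procedure may be randomized, and it may know the payoffs and the set of candidate models. It learns about the true model only from the data specified below.

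THEOREM 4.2. *Let $d\ge3$ and $\eta>0$. There are $\Lambda$, $A$ and $c>0$ with the following property under* (4.1). *For every $n$ there are a payoff $f_1$ and a finite set of time-homogeneous models $(a,0)\in\mathcal C(\Lambda)$ such that every procedure based on $n$ independent copies of $(X_0,X_1,X_2)$ satisfies*

$$\max_a\mathbf EL_i\ge c\,n^{-2/(d+2)-\eta}\qquad(i=1,2).$$

In the next theorem the procedure has more freedom. In one *call* it chooses a time $s$ and a point $x$, depending on all earlier answers, and receives an independent continuous path of $\xi$ on $[s,2]$ started at $x$.

THEOREM 4.3. *Let $d\ge3$ and $\eta>0$. There are $\Lambda$, $A$ and $c>0$ with the following property under* (4.1). *For every $n$ there are a payoff $f_1$ and a finite set of two-regime models with $(a,0)\in\mathcal C(\Lambda)$ such that every procedure making at most $n$ calls satisfies*

$$\max_a\mathbf EL_i\ge c\,n^{-\eta}\qquad(i=1,2).$$

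REMARK 4.4. Both lower bounds use the same construction. For any $p>0$ its ellipticity constant can be chosen so that the resulting functions $q_1$ have no common Hölder bound of order $p$; see (5.3). Hence Theorem 4.1 is not an instance of (1.2). It holds because a time-homogeneous diffusion gives little mass to the places where its own continuation value is irregular.

REMARK 4.5. In Theorem 4.3, $\Lambda$ must depend on $\eta$, since for fixed $\Lambda$ the Krylov–Safonov theorem yields some polynomial rate. By Theorem 4.1, the bound on $L_1$ in Theorem 4.2 is false for $d\le2$ and small $\eta$.

REMARK 4.6. Theorem 4.2 does not allow adaptive calls. If they are allowed in time-homogeneous models, our proof gives the lower bound $c\,n^{-2/(d-2)-\eta}$. We do not determine the exact exponent in that setting, the exact exponent for a fixed $\Lambda$, or that of $L_2$ in time-homogeneous models.

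**5. Diffusions with interlaced rods.** Let $d\ge3$. We construct positive definite fields $M$ whose rows are divergence free, so that $M:D^2u=\operatorname{div}(M\nabla u)$. The diffusion with $a=dM/\operatorname{tr}M$ and $b=0$ is then both a martingale and reversible with respect to $\operatorname{tr}M\,dx$.

The mechanism is as follows. We make the unit ball almost insulating and run two interlaced families of thin conducting rods through it, parallel to $e_1$ and $e_2$. Each rod carries the boundary values from its two ends. A saddle on the sphere therefore produces a difference of comparable size between neighboring rods. This creates a new saddle in every gap, where the construction is repeated.

*The insulator.* Fix a smooth nondecreasing function $\sigma$ that vanishes on $[0,1]$, is positive on $(1,\infty)$ and equals 1 on $[2,\infty)$. With $r=|x|$ and $\hat x=x/r$, put

$$S(x)=\sigma(r)\,\hat x\otimes\hat x+\tilde\sigma(r)(I-\hat x\otimes\hat x),\qquad\tilde\sigma=\sigma+\frac{r\sigma'}{d-1}.$$

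This field is divergence free. It vanishes on $\bar B_1$, is positive definite elsewhere, and equals $I$ outside $B_2$.

*The rods.* Let $\mathcal L=20\mathbb Z^d$ and

$$s_1(y)=\operatorname{dist}\big((y_2,y_3),(10,0)+20\mathbb Z^2\big),\qquad s_2(y)=\operatorname{dist}\big((y_1,y_3),(0,10)+20\mathbb Z^2\big).$$

The rods are $\mathcal R_i=\{s_i\le1\}$. The sets $\{s_1\le2\}$, $\{s_2\le2\}$ and $\mathcal L+\bar B_5$ are pairwise disjoint. Put $\varphi_i=\varphi\circ s_i$, where $\varphi$ is smooth, constant near 0, positive on $[0,1)$ and zero on $[1,\infty)$.

We cut the rods off without creating divergence. Let $\bar\varphi$ be the mean of $\varphi_i$, and let $\zeta_i$ be a periodic function of the same two variables with $\Delta\zeta_i=\varphi_i-\bar\varphi$. Fix a smooth $\chi$ with support in $B_3$ and $\chi=1$ on $\bar B_2$. For a large number $K$, define

$$F_i(x)=\chi(x)\big(K^{-2}\zeta_i(Kx)+\bar\varphi\,x_3^2/2\big),$$

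$$N_K=\sum_{i=1}^2\sum_{j\ne i}\big[\partial_{jj}F_i\,e_i\otimes e_i-\partial_{ij}F_i\,(e_i\otimes e_j+e_j\otimes e_i)+\partial_{ii}F_i\,e_j\otimes e_j\big].$$

Each bracket is divergence free. The field $N_K$ is supported in $B_3$ and bounded uniformly in $K$. On $B_2$ it equals $\sum_i\varphi_i(Kx)\,e_i\otimes e_i$. Put

$$\lambda=\frac1{\log K},\qquad\varepsilon=\frac{\lambda^2}{K^2},\qquad M^{(0)}=(1-\varepsilon)S+\varepsilon I,\qquad M^{(1)}=M^{(0)}+\lambda N_K.$$

For large $K$ we have $\varepsilon I\le M^{(j)}\le CI$, with $C$ independent of $K$.

*The iteration.* An orthogonal matrix $O$ will be chosen in Lemma 6.5. For $z\in\mathcal L$ with $|z|\le K/2$, let $\Phi_z(x)=(z+Ox)/K$. The balls $\Phi_z(B_5)$ are disjoint subsets of $B_1$ on which $M^{(1)}=\varepsilon I$.

Let $\mathcal M_0=\{M^{(0)},M^{(1)}\}$. Let $\mathcal M_{k+1}$ consist of the fields $M$ that equal $M^{(1)}$ outside these balls and satisfy

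$$M\circ\Phi_z=\varepsilon\,OM_zO^{\top}\quad\text{on }B_5$$

for some choice of $M_z\in\mathcal M_k$. By induction, every $M\in\mathcal M_k$ is smooth, divergence free and equal to $I$ outside $B_3$. Moreover,

$$|M-S|\le C\lambda,\qquad M\ge c\,\varepsilon\,(\operatorname{tr}M)\,I,\tag{5.1}$$

with constants independent of $K$ and $k$. With $r_0=A^{-2}$ we associate to $M$ the coefficient

$$a(x)=\frac{d\,M(x/r_0)}{\operatorname{tr}M(x/r_0)}.\tag{5.2}$$

Then $\operatorname{tr}a=d$, and $(a,0)\in\mathcal C(\Lambda)$ with $\Lambda=C/\varepsilon$ independent of $k$ and $A$.

*The finite families.* For $\kappa\in(0,1/4]$, let $W_k$ be the set of words $\omega=(z_1,\dots,z_k)$ with $z_i\in\mathcal L$ and $|z_i|\le\kappa K$. For $\theta\in\{0,1\}^{W_k}$, take the field in $\mathcal M_k$ whose innermost copy at $\omega\in W_k$ is $M^{(\theta_\omega)}$, and whose other innermost copies are $M^{(0)}$. Let $a_\theta$ be its coefficient, and let $q_\theta$ be the resulting function $q_1$ under (4.1). We write $\theta^\omega$ for $\theta$ with the bit $\omega$ reversed.

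Put $h=r_0K^{-k}$ and $x_\omega=r_0\,\Phi_{z_1}\circ\dots\circ\Phi_{z_k}(0)$. Let $B_\omega=\bar B(x_\omega,4h)$ and $B'_\omega=B(x_\omega,5h)$. The balls $B'_\omega$ are disjoint, and $a_\theta=a_{\theta^\omega}$ outside $B(x_\omega,3h)$.

In the first proposition it is essential that $\rho$ does not depend on $K$.

PROPOSITION 5.1. *There are $O$, $\kappa$ and $\rho\in(0,1)$ such that, for every sufficiently large $K$, there exist $A\ge K$ and $c>0$ with*

$$\operatorname{osc}_{B_\omega}q_\theta\ge c\rho^k,\qquad\int_{B_\omega}|q_\theta-q_{\theta^\omega}|^2dx\ge c\rho^{2k}h^d\tag{5.3}$$

*for all $k\ge1$, $\theta$ and $\omega\in W_k$.*

Let $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ denote the squared Hellinger distance.

PROPOSITION 5.2. *Fix $K$ and $A$ as above. In the time-homogeneous models $(a_\theta,0)$, the following hold with constants independent of $k$, $\theta$ and $\omega$.*

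(a) *On $B_\omega$, the Lebesgue density of $\mu_1$ is at least $c\varepsilon^k$.*

(b) *The laws of $(X_1,X_2)$ under $\theta$ and $\theta^\omega$ satisfy $d_H^2\le C\varepsilon^kh^d$.*

(c) *From any starting point, the expected number of balls $B_\omega$ visited by $\xi$ during $[0,2]$ is at most $Ch^{-2}$.*

**6. Proofs.** We use the Harnack inequality and the Hölder estimate of [12] in the following form. Let $(a,b)\in\mathcal C(\Lambda)$ and $R\ge1$. There is $C=C(d,\Lambda,R)$ such that, for bounded $g\ge0$ and $0<r\le1$,

$$P_sg(y)\le C\,P_tg(x)\qquad\text{if }s\ge r^2,\quad r^2\le t-s\le Rr^2,\quad|x-y|\le Rr.\tag{6.1}$$

There are also $C$ and $\beta>0$, depending on $d$ and $\Lambda$, such that

$$\|P_t-P_s\|\le C\big((t-s)/s\big)^\beta\qquad(0<s\le1,\ s\le t\le2s).\tag{6.2}$$

Here $\|\cdot\|$ is the operator norm on bounded functions. The first lemma is a standard consequence of time homogeneity.

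LEMMA 6.1. *We have $\|\mathcal GP_{1/2}\|\le C(d,\Lambda)$, and $\|\partial_t^2P_t\|\le C(d,\Lambda)$ for $t\ge1$.*

PROOF. Since the coefficients are smooth, $D=\sup_{0<t\le1}t\|\mathcal GP_t\|$ is finite. For $\tau=\delta t$ with $\delta\le1/2$,

$$\mathcal GP_t=\frac{P_{t+\tau}-P_t}\tau-\frac1\tau\int_0^\tau(P_{t/2+s}-P_{t/2})\,\mathcal GP_{t/2}\,ds.$$

Hence $D\le2/\delta+2C(2\delta)^\beta D$ by (6.2), and a small $\delta$ gives the first claim. The second follows from $\partial_t^2P_t=P_{t-1}(\mathcal GP_{1/2})^2$. □

The next lemma says that continuation values are Lipschitz on average.

LEMMA 6.2. *For bounded $g$, $t\ge1$ and $0<h\le1/2$,*

$$\int\big(\operatorname{osc}_{B(x,h)}P_1g\big)^2\,\nu_t(dx)\le C(d,\Lambda)\,h^2\|g\|_\infty^2.$$

PROOF. Define a seminorm by $[u]^2=\int(\operatorname{osc}_{B(x,h)}u)^2\nu_t(dx)$. For bounded $u$, $y\in B(x,h)$ and $m=P_{2h^2}u(x)$, Jensen's inequality and (6.1) give

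$$|P_{h^2}u(y)-m|^2\le P_{h^2}\big((u-m)^2\big)(y)\le C\big(P_{2h^2}(u^2)-(P_{2h^2}u)^2\big)(x).$$

Take $u=P_sg$ with $0\le s\le1$. The right-hand side is nonnegative, and $\nu_t\le C\nu_{t+3-s-2h^2}$ by (6.1). Therefore

$$[P_{s+h^2}g]^2\le C\big(F(s)-F(s+2h^2)\big),\qquad F(s)=\int(P_sg)^2\,d\nu_{t+3-s}.$$

Since $0\le F\le\|g\|_\infty^2$, integration over $s\in[0,1]$ yields

$$\int_{1/2}^1[P_sg]^2\,ds\le Ch^2\|g\|_\infty^2.\tag{6.3}$$

Now let $g_1=P_{1/2}g$ and $g_2=\mathcal GP_{1/2}g$. For $1/2\le s\le1$ we have $P_1g=P_sg_1-\int_{1/2}^sP_\tau g_2\,d\tau$. Averaging over $s$ gives

$$[P_1g]\le2\int_{1/2}^1[P_sg_1]\,ds+\int_{1/2}^1[P_sg_2]\,ds.$$

Apply (6.3) to $g_1$ and $g_2$, and use Lemma 6.1. □

PROOF OF THEOREM 4.1. We use two results on regression with independent, identically distributed data and responses in $[-1,1]$.

- By Theorem 1 of [15], the truncated minimal norm least squares estimate with $D$ basis functions and $m$ observations has expected squared $L_2$ error at most the squared approximation error of their span plus $8D/(m+1)$.
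- By Theorem 7.1 of [10], selection among $N$ candidates bounded by 1, on $m$ further observations, has expected squared error at most twice that of the best candidate plus $C(1+\log N)/m$.

Apply these conditionally on the later estimates, use (3.1), and bound the error for $\hat w_t$ by the sum over $w$. For $l\in\{0,1\}$ and every admissible $\alpha\le1$, we obtain

$$\mathbf E\|\hat q_{n,t}-q_t\|_t^2\le C\Big(\frac{\alpha^{-d}+\log n}n+\inf_{g\in\mathcal H_{l,\alpha}}\|g-q_t\|_t^2+\sum_{s>t}\mathbf E\|\hat q_{n,s}-q_s\|_s^2\Big).\tag{6.4}$$

The approximation error vanishes for $t=0$. Let $t\ge1$. By (2.1), $q_t$ agrees on $Q$ with $u=P_1g$ for some $0\le g\le1$. We may assume that $n$ is large and $\alpha$ is small, so that a spline can be given the value 0 at $\partial$ without changing it on $Q$. By Lemma 6.2, piecewise constants approximate $q_t$ with squared error at most $C\alpha^2$. Choose $\alpha$ of order $n^{-1/(d+2)}$ and use backward induction in (6.4).

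For $d\le2$ we take $l=1$ and use that $u$ and $\mathcal Gu$ are bounded by a constant, by Lemma 6.1. If $d=1$, the same is then true of $u''$. The squared approximation error is $O(\alpha^4)$, and we take $\alpha$ of order $n^{-1/5}$.

If $d=2$, the planar $W^{2,2}$ estimate [19], in its interior form, gives

$$\int_{2Q}|D^2u|^2dx\le C(d,\Lambda,A)\big(\|u\|_\infty+\|\mathcal Gu\|_\infty\big)^2.$$

On a grid square $Q'$, bilinear interpolation has squared uniform error at most $C\alpha^2\int_{Q'}|D^2u|^2dx$. Moreover, $\nu_t(Q')\le C\int_{t+1}^{t+2}\nu_s(Q')\,ds\le C\alpha$, by (6.1) and the occupation times formula for the first coordinate of $\xi$. The squared approximation error is thus $O(\alpha^3)$, and we again take $\alpha$ of order $n^{-1/5}$. □

We turn to the construction, so that $d\ge3$ from now on. For $3<R\le\infty$, call $v$ *$S$-harmonic in $B_R$* if it solves $S:D^2v=0$ in $B_R\setminus\bar B_1$ and is bounded on $B_3\setminus\bar B_1$.

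LEMMA 6.3. *Let $v$ be $S$-harmonic in $B_R$.*

(a) *For $1<r<R$ we have $v\le\max_{\partial B_r}v$ on $B_r\setminus\bar B_1$.*

(b) *The function $v$ extends continuously to $\partial B_1$. Its restriction to $\partial B_1$ has Lipschitz constant at most $C(d)\operatorname{osc}_{B_3\setminus\bar B_1}v$.*

(c) *Let $Y$ be a spherical harmonic and $f(r)=\int_{\partial B_1}v(r\zeta)Y(\zeta)\,d\zeta$. Then $f(|x|)Y(\hat x)$ is $S$-harmonic, and $f(1)=0$ implies $f\equiv0$.*

PROOF. The function $x\mapsto\int_{|x|}^rs^{1-d}\sigma(s)^{-1}ds$ solves the equation and tends to infinity at $\partial B_1$. Subtract a small multiple of it from $v$ and apply the maximum principle. This proves (a).

If $Y$ has eigenvalue $-\ell$ for the spherical Laplacian, separation of variables gives

$$(r^{d-1}\sigma f')'=\ell\,r^{d-3}\tilde\sigma f,$$

which is the first assertion of (c). The right-hand side is bounded near $r=1$, so $r^{d-1}\sigma f'$ has a limit there. The limit is zero, since otherwise $f$ would be unbounded. Using $(r^{d-1}\sigma)'=(d-1)r^{d-2}\tilde\sigma$, we find

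$$|f'(r)|\le\frac\ell{d-1}\sup_{(1,r]}|f|.$$

Thus $f(1+)$ exists, and by Gronwall's inequality $f\equiv0$ if this limit is zero.

Finally, $v$ is harmonic in $B_3\setminus\bar B_2$, so its gradient on $\partial B_{5/2}$ is at most $C(d)$ times its oscillation. Apply (a) to $v(O'x)-v(x)$ for rotations $O'$. It follows that the functions $v(r\,\cdot)$, $1<r\le5/2$, satisfy the stated Lipschitz bound on the sphere. All their spherical harmonic coefficients converge as $r\downarrow1$, so the functions converge uniformly. □

LEMMA 6.4. *Let $4\le R<\infty$, and let $M_j$ be smooth positive definite fields with $M_j\to S$ uniformly on $\bar B_R$. Let $u_j\in C(\bar B_R)\cap C^2(B_R)$ be uniformly bounded, with $|M_j:D^2u_j|\le\delta_j\operatorname{tr}M_j$ and $\delta_j\to0$. Then a subsequence converges to an $S$-harmonic function, locally uniformly in $B_R\setminus\bar B_1$ and uniformly on $\partial B_1$.*

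PROOF. Comparison with $\delta_j(R^2-|x|^2)/2$ shows that $u_j$ is within $\delta_jR^2/2$ of the exact solution with the same boundary values. We may therefore assume $\delta_j=0$. On compact subsets of $B_R\setminus\bar B_1$ the equations are uniformly elliptic. The interior Hölder estimate of [12] and the stability of viscosity solutions give a locally uniform subsequential limit $v$, which is $S$-harmonic.

Let $\delta>0$. By Lemma 6.3(b), there is $C_\delta$ such that

$$|v(x)-v(\zeta)|\le\delta+C_\delta(|x|-x\cdot\zeta)$$

for all $\zeta\in\partial B_1$ and all $x$ with $|x|>1$ sufficiently close to 1. Fix such a radius $1+s$ with $C_\delta s\le\delta$. For large $j$,

$$|u_j(x)-v(\zeta)|\le2\delta+C_\delta(1+s-x\cdot\zeta)\qquad(|x|=1+s).$$

The right-hand side is affine in $x$, so the maximum principle extends the inequality to $B_{1+s}$. At $x=\zeta$ it gives $|u_j(\zeta)-v(\zeta)|\le3\delta$. □

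We measure the size of a saddle by

$$\Gamma(u)=\tfrac14\big(u(e_1)+u(-e_1)-u(e_2)-u(-e_2)\big).$$

Let $\Omega$ be the complement of $\mathcal R_1\cup\mathcal R_2\cup(\mathcal L+\bar B_1)$. It is connected. Let $S_{\rm per}$ equal $S(\cdot-z)$ on $z+B_5$ for $z\in\mathcal L$, and $I$ elsewhere.

LEMMA 6.5. *For given constant boundary values on $\partial\mathcal R_1$ and $\partial\mathcal R_2$, the equation $S_{\rm per}:D^2v=0$ has exactly one bounded solution in $\Omega$. The solution $\psi$ with values $1$ and $-1$ satisfies $|\psi|\le1$. There is an orthogonal matrix $O$ such that $\gamma_0:=|\Gamma(\psi\circ O)|>0$.*

PROOF. For existence, solve the periodic Dirichlet problem outside the rods with the field $S_{\rm per}+\delta I$, and let $\delta\to0$ along a subsequence. Near the rods all these solutions are harmonic, so the boundary values are retained. The maximum principle gives $|\psi|\le1$.

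For uniqueness, suppose that a bounded solution with zero boundary values has a positive supremum. By Lemma 6.3(a), there is a maximizing sequence outside $\mathcal L+B_2$. Suitable lattice translates of the solution converge, locally uniformly and up to the rods, to a solution with zero boundary values and a positive interior maximum. This contradicts the strong maximum principle.

Both rod systems are symmetric under $y\mapsto-y$, so $\psi$ is even. Suppose that it is constant on $\partial B_1$. By Lemma 6.3(c) it is then constant on $B_5\setminus B_1$. By analyticity it is constant on the connected set $\Omega\setminus(\mathcal L+\bar B_2)$, contrary to its boundary values.

Hence $\psi$ takes different values at two unit vectors. Since $d\ge3$, some unit vector is orthogonal to both. Thus there are orthonormal $e,e'$ with $\psi(e)\ne\psi(e')$. Choose $O$ with $Oe_1=e$ and $Oe_2=e'$. □

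We fix this $O$ and put $\rho=\gamma_0/2$. Call $u\in C^2(\bar B_4)$ a *$\gamma$-saddle for $M$* if $\Gamma(u)\ne0$ and

$$\gamma\operatorname{osc}_{B_4}u\le|\Gamma(u)|,\qquad|M:D^2u|\le K^{-1}|\Gamma(u)|\operatorname{tr}M\quad\text{in }B_4.\tag{6.5}$$

The next lemma is the main step. It shows that a saddle reproduces itself in every central gap.

LEMMA 6.6. *Let $0<\gamma\le\gamma_0/3$. There are $\kappa\in(0,1/4]$ and $K_0$ such that the following hold for $K\ge K_0$.*

(a) *Let $u$ be a $\gamma$-saddle for $M\in\mathcal M_k$, $k\ge1$, and let $z\in\mathcal L$ with $|z|\le\kappa K$. Then $u\circ\Phi_z$ is a $\gamma$-saddle for $M_z$, and $|\Gamma(u\circ\Phi_z)|\ge\rho|\Gamma(u)|$.*

(b) *If $u$ is a $\gamma$-saddle for $M^{(1)}$, then $|u(10e_2/K)-u(10e_3/K)|\ge|\Gamma(u)|$.*

PROOF. We choose $\kappa$ below, in terms of $d$ and $\gamma$ only. Suppose that there are counterexamples $u_K$, with points $z_K$ in case (a), along a sequence $K\to\infty$. The depth $k$ may vary with $K$. Normalize $u_K$ to have minimum 0 and maximum 1.

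As in Lemma 6.4, replace $u_K$ by the exact solution with the same boundary values. This changes it by $O(1/K)$ and does not affect the limits below. By (5.1) and Lemma 6.4, we may assume that $u_K$ converges to an $S$-harmonic function $v$ with $0\le v\le1$ and $|\Gamma(v)|\ge\gamma$.

For $i=1,2$, let $U_i$ be the continuous function on $\bar B_1$ that equals $v$ on $\partial B_1$ and is affine in $x_i$. Put $V=(U_1-U_2)/2$. Then $V(0)=\Gamma(v)$, and Lemma 6.3(b) gives $|V(x)-V(0)|\le C(d)|x|$ on $\bar B_{1/4}$. Choose $\kappa\le1/4$ with $C(d)\kappa\le\gamma/4$. Then

$$|V(x)|\ge\tfrac34|\Gamma(v)|\qquad(|x|\le\kappa).\tag{6.6}$$

*Step 1: the rods.* We claim that

$$\sup\{|u_K(x)-U_i(x)|:x\in B_1,\ Kx\in\mathcal R_i\}\to0.\tag{6.7}$$

Take $i=1$ and $\delta>0$. Approximate $v$ on $\partial B_1$ within $\delta$ by a polynomial, and reduce it using $x_1^2=1-x_2^2-\dots-x_d^2$. We obtain a polynomial $g$, affine in $x_1$, with $|g-U_1|\le\delta$ on $\bar B_1$.

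Let $C_g=2(1+\sup_{B_1}|g|)$. Choose $s_0<1$ close to 1 and a smooth $\phi\ge0$ on $[0,2]$ such that $\phi=0$ near 0, $\phi\le\delta$ on $[0,1]$, and

$$\phi(s)=\delta+C_g(1-1/s)\qquad(s\ge s_0).$$

On the set $D_K=\{x\in B_1:s_1(Kx)<2\}$ consider

$$W(x)=g(x)+\delta(3-x_1^2)+\phi(s_1(Kx)).$$

On this set $M=\varepsilon I+\lambda\varphi_1(Kx)\,e_1\otimes e_1$. With $s=s_1(Kx)$, therefore,

$$M:D^2W=\varepsilon(\Delta g-2\delta)+\varepsilon K^2\big(\phi''(s)+\phi'(s)/s\big)-2\delta\lambda\varphi(s).$$

For $s\ge s_0$ we have $\phi''+\phi'/s=-C_g/s^3\le-1/4$. For $s\le s_0$, the function $\varphi$ is bounded away from zero, while $\varepsilon K^2=\lambda^2=o(\lambda)$. Hence $M:D^2W<0$ in $D_K$ for large $K$.

On $\partial B_1$ we have $W\ge g+2\delta\ge u_K$ for large $K$. On $\{s=2\}$ we have $W\ge1\ge u_K$. The maximum principle gives $u_K\le W$, and thus $u_K\le U_1+5\delta$ on the rods. The same argument applies to $1-u_K$ and to $i=2$. This proves (6.7).

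Since $10e_2\in\mathcal R_1$ and $10e_3\in\mathcal R_2$, the difference in (b) tends to $2|\Gamma(v)|$. This rules out a sequence of counterexamples to (b).

*Step 2: the gaps.* In case (a), assume $z_K/K\to x_*$, and put $v_K(y)=u_K((z_K+y)/K)$. Since $|x_*|\le1/4$, every lattice point in a fixed bounded set of $y$ is eventually the center of an inserted copy.

Outside the rods, $v_K$ solves an equation with coefficients $\varepsilon^{-1}M((z_K+y)/K)$. These equal $I$ outside $\mathcal L+B_3$. By (5.1) and the rotational symmetry of $S$, they converge to $S_{\rm per}$ uniformly on bounded sets. On $\mathcal R_i$, (6.7) gives $v_K\to U_i(x_*)$ locally uniformly.

Interior compactness, boundary estimates for harmonic functions and Lemma 6.5 now yield

$$v_K\to\tfrac12\big(U_1(x_*)+U_2(x_*)\big)+V(x_*)\,\psi$$

locally uniformly in $\Omega$. Lemma 6.4, applied to $u_K\circ\Phi_{z_K}=v_K\circ O$, extends the convergence to $\partial B_1$. Together with the maximum principle in $B_4$, this gives

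$$|\Gamma(u_K\circ\Phi_{z_K})|\to\gamma_0|V(x_*)|,\qquad\limsup\ \operatorname{osc}_{B_4}(u_K\circ\Phi_{z_K})\le2|V(x_*)|.$$

By (6.6) and $\gamma\le\gamma_0/3$, the lower bound on $|\Gamma|$ in (a) and the first condition in (6.5) hold for large $K$.

For the second condition we return to the original function $u$ and use

$$\frac{M_z:D^2(u\circ\Phi_z)}{\operatorname{tr}M_z}=K^{-2}\,\frac{M:D^2u}{\operatorname{tr}M}\circ\Phi_z.\tag{6.8}$$

The condition follows as soon as $K^{-2}\le\rho$. This is the desired contradiction. □

It remains to produce the first saddle from the payoff.

LEMMA 6.7. *There is $\gamma_1>0$ such that, for every sufficiently large $K$, there is $A\ge K$ with the following property. For all $k$ and $M\in\mathcal M_k$, in the model given by* (4.1) *and* (5.2), *the function*

$$u(x)=r_0^{-2}A^2\big(2q_1(r_0x)-1\big)$$

*satisfies $|\Gamma(u)|\ge\gamma_1$, $\operatorname{osc}_{B_4}u\le88$, and $|M:D^2u|\le K^{-2}\operatorname{tr}M$ in $B_4$.*

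PROOF. Let $H(x)=x_1^2-x_2^2$. Let $\tilde H=H$ on $Q$ and $\tilde H=-A^2$ elsewhere, and put $U(t,x)=P_t\tilde H(x)$. Then $u(x)=r_0^{-2}U(1,r_0x)$.

Let $Z$ be the $C^1$ function that equals a constant minus $|x|^2$ in $B_3$ and a multiple of $|x|^{2-d}$ outside $B_3$. It satisfies $0<Z\le27$. Put $Z_0(x)=r_0^2Z(x/r_0)$. Since $\operatorname{tr}a=d$, and $a=I$ outside $B_{3r_0}$, we have $\mathcal G(Z_0\pm H)\le0$ almost everywhere. Itô's formula for $C^{1,1}$ functions gives $|P_tH-H|\le Z_0$.

The coordinates of $\xi$ are martingales whose quadratic variation grows at rate at most $d$, so they have Gaussian tails. If $A$ is large in terms of $d$, it follows that

$$|U(t,x)-H(x)|\le Z_0(x)+r_0^3\le28r_0^2\qquad(|x|\le1,\ t\le2).\tag{6.9}$$

Lemma 6.1 gives $|\partial_t^2U|\le C(d,\Lambda)A^2$ for $t\ge1$. Taylor's formula with time step $A^{-3}$ then yields, for $|x|\le1$,

$$|\mathcal GU(1,x)|=|\partial_tU(1,x)|\le56r_0^2A^3+C(d,\Lambda)A^{-1}\le C'(d,\Lambda)A^{-1}.$$

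Since $\Lambda$ does not depend on $A$, we can choose $A\ge K$ such that

$$|M:D^2u|\le K^{-2}\operatorname{tr}M,\qquad|u-H|\le Z+r_0\qquad\text{in }B_{1/r_0}.$$

The bound on the oscillation follows.

If no $\gamma_1$ exists, then $\Gamma(u)\to0$ along a sequence with $K\to\infty$. Lemma 6.4 and a diagonal argument give a limit $v$, $S$-harmonic in $\mathbb R^d$, with $|v-H|\le Z$ and $\Gamma(v)=0$. Every spherical harmonic component of $v$ orthogonal to $H$ tends to zero at infinity, and so vanishes by Lemma 6.3(a) and (c). Thus $v=f(|x|)H(\hat x)$ with $f\not\equiv0$. But $f(1)=\Gamma(v)=0$, which contradicts Lemma 6.3(c). □

PROOF OF PROPOSITION 5.1. Put $\gamma=\min(\gamma_0/3,\gamma_1/88)$ and take $\kappa$ from Lemma 6.6. Let $K$ be large, and take $A$ from Lemma 6.7. The function $u$ of that lemma is a $\gamma$-saddle. By $k$ applications of Lemma 6.6(a),

$$u_{\theta,\omega}=u\circ\Phi_{z_1}\circ\dots\circ\Phi_{z_k}$$

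is a $\gamma$-saddle for $M^{(\theta_\omega)}$, with $|\Gamma(u_{\theta,\omega})|\ge\gamma_1\rho^k$. This proves the first inequality in (5.3).

For the second, assume $\theta_\omega=1$. Subtract a common constant from $u_{\theta,\omega}$ and $u_{\theta^\omega,\omega}$, and divide both by $|\Gamma(u_{\theta,\omega})|$. We obtain functions $v_1$ and $v_0$ with $|\Gamma(v_1)|=1$ and $|v_1|\le1/\gamma$. Since $M^{(0)}=\varepsilon I$ in $B_1$, (6.8) gives

$$|\Delta v_0|\le\frac{d\,K^{-2-2k}}{\gamma_1\rho^k}\le1\quad\text{in }B_1.$$

We claim that $\int_{B_1}|v_1-v_0|^2dx\ge c(K)>0$. We may assume that this integral is at most 1. Interior estimates for the Laplacian then bound $|\nabla v_0|$ on $B_{1/2}$ independently of $K$. So, for large $K$, the values of $v_0$ at $10e_2/K$ and $10e_3/K$ differ by at most $1/2$. By Lemma 6.6(b), $|v_1-v_0|\ge1/4$ at one of these points.

Interior estimates for the smooth field $M^{(1)}$ give $|\nabla v_1|\le C(K)$ on $B_{1/2}$. The claim follows, and scaling back gives (5.3). □

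From now on, constants may depend on $K$ and $A$, but not on $k$, $\theta$, $\omega$ or $n$.

PROOF OF PROPOSITION 5.2. The diffusion is reversible with respect to $m(dx)=d^{-1}\operatorname{tr}M(x/r_0)\,dx$. Let $p_t(x,y)$ be its continuous symmetric transition density with respect to $m$, and put $\upsilon=\varepsilon^kh^d$.

*Volumes.* The density of $m$ is bounded and equals 1 outside $B_{3r_0}$. On $B'_\omega$ it lies between $\varepsilon^{k+1}$ and $C\varepsilon^k$. For $0\le i\le k$, it equals $\varepsilon^i$ on the annulus

$$r_0\,\Phi_{z_1}\circ\dots\circ\Phi_{z_i}(B_4\setminus B_3)\subset B(x_\omega,5r_0K^{-i}).$$

This annulus has mass $c\,\upsilon\,(K^d/\varepsilon)^{k-i}$. Since $K^d/\varepsilon\ge K^5$, we conclude that

$$m(B'_\omega)\le C\upsilon,\qquad m(B(x_\omega,r))\ge c\,\upsilon\,(r/h)^5\quad(h\le r\le1).\tag{6.10}$$

*Densities.* By (6.1), $p_{1/2}(x,y)\le Cp_1(x',y)$ for $x'\in B(x,1)$. Integration in $x'$ with respect to $m$ gives $p_{1/2}\le C$, and hence $p_t\le C$ for $t\ge1/2$.

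For $x,y\in2Q$, (6.1) also gives $p_1(x,y)\ge c\,p_{1/2}(x',y)$ for $x'\in B(y,\sqrt d)$. Integrate in $x'$, and use $\mathbf P_y\{|\xi_{1/2}-y|<\sqrt d\}\ge1/2$. We obtain

$$p_1(x,y)\ge c\qquad(x,y\in2Q).\tag{6.11}$$

This proves (a).

*Hitting probabilities.* Let $\pi_t(x)$ be the probability of visiting $B_\omega$ by time $t$ when starting at $x$. It is the same under $\theta$ and $\theta^\omega$. Started in $B_\omega$, the process stays in $B'_\omega$ for a time $h^2/(2d)$ with probability at least $1/2$. By the strong Markov property,

$$\pi_2\le Ch^{-2}\int_0^3P_s1_{B'_\omega}\,ds.\tag{6.12}$$

Summing over the disjoint balls $B'_\omega$ proves (c).

Let $h^2\le s\le3$ and $r=\min(\sqrt s,1)$. For $y\in B'_\omega$ and $x\in B(x_\omega,r)$, (6.1) gives $P_{2s}1_{B'_\omega}(y)\le CP_{2s+r^2}1_{B'_\omega}(x)$. Average over $x$, and use the invariance of $m$ and (6.10). This shows that $P_{2s}1_{B'_\omega}\le C(h^2/s)^{5/2}$ on $B'_\omega$. By symmetry, for all $0<s\le3$,

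$$\int(P_s1_{B'_\omega})^2dm=\int_{B'_\omega}P_{2s}1_{B'_\omega}\,dm\le C\upsilon\min\{1,(h^2/s)^{5/2}\}.$$

Minkowski's inequality in (6.12) now yields $\int\pi_2^2\,dm\le C\upsilon$.

In $B(x_0,1/2)$, the function $\pi_t(x)$ solves the ordinary heat equation. The classical Harnack inequality gives $\pi_1(x_0)\le C\pi_2(x)$ on $B(x_0,1/4)$. Therefore

$$\int\pi_1^2\,dm+\pi_1(x_0)^2\le C\upsilon.\tag{6.13}$$

*The effect of one bit.* Let $p_1^\circ$ be the transition density of the process killed on $B_\omega$. It is common to $\theta$ and $\theta^\omega$, as is the restriction of $m$ to the complement of $B_\omega$.

Paths that visit $B_\omega$ during $[0,1/2]$ contribute at most $C\pi_1(x)$ to $p_1(x,y)$, by the strong Markov property and the upper bound on $p_t$. By reversibility, paths that visit it during $[1/2,1]$ contribute at most $C\pi_1(y)$. Thus $0\le p_1-p_1^\circ\le C(\pi_1(x)+\pi_1(y))$ for almost all $x,y\notin B_\omega$, and by continuity for all such $x,y$. If $p_1'$ is the density under $\theta^\omega$, it follows that

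$$|p_1(x,y)-p_1'(x,y)|\le C\big(\pi_1(x)+\pi_1(y)\big)\qquad(x,y\notin B_\omega).\tag{6.14}$$

Let $\delta(x)$ be the squared Hellinger distance between the two one-step laws of $X$ from $x\in Q\setminus B_\omega$. It has three parts.

- The set $Q\setminus B_\omega$ contributes at most $C(\pi_1(x)^2+\upsilon)$, by (6.11), (6.13) and (6.14).
- The ball $B_\omega$ contributes at most $C\upsilon$, since its mass under either law is at most $C\upsilon$.
- The two masses at $\partial$ differ by at most $\pi_1(x)$ and are bounded below by (6.11). They contribute at most $C\pi_1(x)^2$.

Hence $\delta(x)\le C(\pi_1(x)^2+\upsilon)$. This also holds on $B_\omega$, where $\pi_1=1$. The squared distance between the laws of $(X_1,X_2)$ is at most $2\delta(x_0)+2\int_Q\delta\,d\mu_1$. Since $\mu_1\le Cm$ on $Q$, (6.13) proves (b). □

PROOF OF THEOREM 4.2. We use Assouad's method; see [21]. There is $c_1\in(0,1)$, independent of $K$, with $|W_k|\ge(c_1K^d)^k$.

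Fix $k$. For an output $(\hat q,\hat E)$, let $\ell_\omega(\theta)$ be the part of $L_1$ or $L_2$ coming from $B_\omega$ in model $\theta$, computed with Lebesgue measure in place of $\mu_1$. We claim that, for a suitable $f_1$,

$$\ell_\omega(\theta)+\ell_\omega(\theta^\omega)\ge c\rho^{2k}h^d.\tag{6.15}$$

For $L_1$ this follows from (5.3).

For $L_2$, let $f_1(x)$ on $Q$ be the fractional part of $Jx_1$. Let $q_-$ and $q_+$ be the minimum and maximum of $q_\theta$ and $q_{\theta^\omega}$. Where $q_-<f_1<q_+$, any exercise decision is wrong in one of the two models. The left-hand side of (6.15) is therefore at least

$$\int_{B_\omega}\big(\min\{f_1-q_-,\,q_+-f_1\}\big)^+dx\ \longrightarrow\ \frac14\int_{B_\omega}(q_+-q_-)^2dx\qquad(J\to\infty).$$

There are only finitely many pairs $(\theta,\omega)$, so one large $J$ gives (6.15) for all of them.

Let $\mathrm{TV}(\theta,\omega)$ be the total variation distance between the laws of the data under $\theta$ and $\theta^\omega$. By (6.15),

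$$\mathbf E_\theta\ell_\omega(\theta)+\mathbf E_{\theta^\omega}\ell_\omega(\theta^\omega)\ge c\rho^{2k}h^d\big(1-\mathrm{TV}(\theta,\omega)\big).$$

Sum over $\omega$ and average over $\theta$. If

$$\sum_{\omega}\mathrm{TV}(\theta,\omega)\le|W_k|/2\qquad\text{for all }\theta,\tag{6.16}$$

we obtain

$$\max_\theta\mathbf E_\theta\sum_\omega\ell_\omega(\theta)\ge c\,(c_1\rho^2)^k.\tag{6.17}$$

For $n$ independent paths, Proposition 5.2(b) gives $\mathrm{TV}(\theta,\omega)^2\le Cn(\varepsilon K^{-d})^k$. Let $k\ge1$ be the smallest integer for which this bound is at most $1/4$. Then (6.16) holds, and $(K^d/\varepsilon)^k\le C'n$. By Proposition 5.2(a) and (6.17),

$$\max_\theta\mathbf E_\theta L_i\ge c\,(c_1\rho^2\varepsilon)^k\ge c'\,n^{-e(K)},\qquad e(K)=\frac{\log\big(1/(c_1\rho^2\varepsilon)\big)}{\log(K^d/\varepsilon)}.$$

The numbers $c_1$ and $\rho$ do not depend on $K$, and $\varepsilon=(K\log K)^{-2}$. Hence $e(K)\to2/(d+2)$. It remains to fix a large $K$ with $e(K)\le2/(d+2)+\eta$. □

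PROOF OF THEOREM 4.3. We use the same coefficients and payoffs in the two-regime model. The functions $q_\theta$ are unchanged, so (6.16) still implies (6.17). On $Q$, the measure $\mu_1$ is now a fixed Gaussian law, whose density is bounded below. Thus $L_i\ge c\sum_\omega\ell_\omega(\theta)$.

Under $\theta$ and $\theta^\omega$, the laws of the whole sequence of calls and answers agree on the event that no returned path visits $B_\omega$ during $[1,2]$. Hence $\mathrm{TV}(\theta,\omega)$ is at most the probability of such a visit under $\theta$. Proposition 5.2(c), applied conditionally to each call, gives

$$\sum_\omega\mathrm{TV}(\theta,\omega)\le CnK^{2k}.$$

Let $K$ be so large that $c_1K^{d-2}>1$, and let $k\ge1$ be the smallest integer with $(c_1K^{d-2})^k\ge2Cn$. Then (6.16) holds, and

$$\max_\theta\mathbf E_\theta L_i\ge c\,(c_1\rho^2)^k\ge c'\,n^{-e'(K)},\qquad e'(K)=\frac{\log\big(1/(c_1\rho^2)\big)}{\log(c_1K^{d-2})}.$$

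Since $d\ge3$, we have $e'(K)\to0$, which proves the theorem.

The same choice of $k$ works for adaptive calls in the time-homogeneous models, where visits during all of $[0,2]$ are counted. Proposition 5.2(a) then contributes the factor $\varepsilon^k$, and the exponent tends to $2/(d-2)$. This is the bound stated in Remark 4.6. □
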